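\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Mx}{\mathsf M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence and Condensation of Second-order Dynamics\\ in Two-layer Networks with Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean field theory of noisy training requires the neurons to be bounded, or dominated by the regularizer, and it identifies the trained network with a Gibbs equilibrium. We study the stochastic heavy ball method when smooth neurons grow as fast as the regularizer. For a smooth convex loss, under a scaling condition at infinity and from any light-tailed initialization, we prove that the mean field dynamics drives the free energy to its infimum. For sigmoid networks with a linearly growing regularizer, the limiting risk is at most the optimal value of the $\ell_1$-penalized problem at \emph{every} temperature, with no entropic error term. The infimum need not be attained. For the erf activation, Gaussian inputs, the quadratic loss, and any teacher network of threshold units with large enough output weights, we prove an analogue of Bose--Einstein condensation: the distribution of the neurons saturates, and all further signal is carried by a vanishing fraction of neurons, aligned exactly with the teacher's. There is then no Gibbs equilibrium, and the free energy converges more slowly than $1/t$. In equilibrium at finite width, a number of neurons independent of the width carries all but a bounded part of the signal.
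\end{abstract}

\section{Introduction}

A wide two-layer network is described by the distribution of its neurons, and its risk is a convex function of that distribution. When noise is added to training, this convexity yields global convergence. This was shown for first-order dynamics in~\cite{mmn,hrss}, and for the heavy ball method by Krichene, Caluya and Halder~\cite{kch} and in~\cite{krty}. Exponential rates followed in the first-order case~\cite{nws,chizat,zhy} and the second-order case~\cite{clrw,fw}, as did accelerated rates under displacement convexity~\cite{monmarche}. A common picture emerges. The free energy has a minimizer, which solves a Boltzmann fixed point equation and attracts the dynamics. With $d$ parameters per neuron and inverse temperature $\beta$, it is optimal up to an error of order $d\log\beta/\beta$.

This picture rests on a growth condition: the neurons must be bounded, or the regularizer must dominate them. For instance, the theorems of~\cite{kch} assume that the first variation of the risk is bounded. The network described and simulated there has free output weights and a regularizer proportional to $|\theta|$, so it falls outside those theorems. The difficulty is known. For trainable output weights with a weak variation norm penalty, the smoothness and uniform log-Sobolev conditions of the theory cannot both hold~\cite{wmc}. For ReLU neurons, the free energy loses lower semicontinuity unless the neurons are truncated~\cite{skm}. These works respond by changing the algorithm or the network.

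We keep both unchanged. It turns out that global convergence survives, that the Gibbs description of the trained network can fail, and that the guarantee on the risk improves. The reason for the last two facts is that a fraction $\epsilon$ of the neurons, with output weights of order $1/\epsilon$, can represent any finite network at an entropy cost of order $\epsilon\log(1/\epsilon)$.

Escape of mass to infinity is familiar from the Becker--D\"oring equations~\cite{bcp} and a related one-dimensional Fokker--Planck equation~\cite{cs}. Concentration on a few sites is familiar from zero range processes~\cite{al}. For Bayesian networks in other scaling limits, statistical physics calculations predict that a few hidden units can carry the learned features~\cite{vms,twofluid}. To our knowledge, condensation has not been proved for noisy mean field training of a network.

\subsection{Two-layer neural networks}

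We use the setting of~\cite{kch}. A neuron with parameter $\theta\in\R^d$ computes an element $\Psi(\theta)$ of a separable Hilbert space $\Fc$. Given a convex risk $R$ and a regularizer $g$, a distribution $\mu$ of neurons has predictor and objective
\[
\psi_\mu:=\int\Psi\dd\mu,\qquad F(\mu):=R(\psi_\mu)+\int g\dd\mu .
\]
A network of width $n$ corresponds to $\mu^n=\frac1n\sum_i\delta_{\theta_i}$. In our examples $\Fc$ is the $L^2$ space of the data distribution, and
\begin{equation}\label{eq:neuron}
\theta=(a,b)\in\R^{d-1}\times\R,\qquad \Psi(\theta)(x)=b\,s(a\cdot x).
\end{equation}

\subsection{Particle and distribution dynamics}

For $q\in\Fc$ let $V_q:=g+\ip{q}{\Psi}$. The first variation of $F$ at $\mu$ is $V_q$ with $q=R'(\psi_\mu)$. Fix a damping $\gamma>0$ and a temperature $\tau=1/\beta>0$. The mean field stochastic heavy ball dynamics is
\begin{equation}\label{eq:sde}
\mathrm d\theta_t=r_t\dd t,\qquad
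\mathrm dr_t=-\big(\nabla V_{q_t}(\theta_t)+\gamma r_t\big)\dd t+\sqrt{2\gamma\tau}\dd W_t,\qquad q_t=R'(\psi_t).
\end{equation}
Here $\rho_t$ is the law of $(\theta_t,r_t)$, $\mu_t$ is the law of $\theta_t$, and $\psi_t=\psi_{\mu_t}$. When $\Psi$ grows as fast as $g$, the potential $V_{q_t}$ can be unbounded below, and then it has no Gibbs measure with which to compare $\mu_t$.

\subsection{Summary of contributions}

Under the assumptions of Section~\ref{sec:dyn}, Theorem~\ref{thm:conv} shows that~\eqref{eq:sde} minimizes the free energy, whether or not a minimizer exists. It covers sigmoid networks with a linearly growing regularizer, and softplus, GELU and SiLU networks with any positive weight decay. The proof combines convex duality with a virial identity localized at infinity (Section~\ref{sec:lyap}). For the sigmoid networks, Theorem~\ref{thm:risk} bounds the limiting risk by $\inf F$, for every $\beta$ and every $d$.

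Section~\ref{sec:cond} specializes to the quadratic loss, and then to erf neurons with Gaussian inputs. Theorem~\ref{thm:cond} proves condensation in every dimension in two regimes: for any threshold teacher with large output weights at any temperature, and for a single halfspace at low temperature. Theorem~\ref{thm:width} shows that in both regimes the equilibrium network of width $n$ can be pruned to a width independent of $n$, with a controlled error.

The proofs are in the appendix.

\paragraph{Notation}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\Fc$, and $N(\theta):=\sqrt{1+|\theta|^2}$. Measures are identified with their densities, and $H(\mu):=\int\mu\log\mu$, with $H=+\infty$ if there is no density. The centered Gaussian law on $\R^d$ with covariance $\tau I$ is $\Mx$. Positive constants $c,C$ may change from line to line.

\section{Mean field dynamics with unbounded neurons}\label{sec:dyn}

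\subsection{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item $R:\Fc\to\R_+$ is convex, and its gradient $R'$ is $L$-Lipschitz.
\item $\Psi$ and $g$ are $C^2$, with first and second derivatives bounded by $CN$. Moreover $g\ge cN$ and $\|\Psi\|\le Cg$.
\item For every $\delta>0$ there is a $C^1$ vector field $X$ on $\R^d$, with bounded Jacobian, such that $\|\Psi'X-\Psi\|+|\nabla g\cdot X-g|\le\delta g$ outside a compact set.
\item $\rho_0$ has finite exponential moments of all orders.
\end{enumerate}
Assumption (A1) allows the quadratic and logistic losses. No constant in (A2) has to be small. Assumption (A3) says that a large neuron can be rescaled so that its output and its penalty change in nearly the same proportion. Assumption (A4) allows Gaussian weights, zero initial velocities, and even a Dirac mass.

\begin{proposition}\label{prop:ex}
Let $\Psi$ be given by~\eqref{eq:neuron}, with $\E|x|^4<\infty$, $s\in C^2$, and $s',s''$ bounded. Let $\lambda>0$. Then (A2) and (A3) hold in each of the following cases.
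\begin{itemize}
\item[(S)] $g=\lambda N$; $s$ is bounded and $zs'(z)\to0$ as $|z|\to\infty$; and the law of $x$ either has finite support or gives no mass to hyperplanes through the origin.
\item[(W)] $g=\lambda N^2$, and $zs'(z)-s(z)=o(|z|)$ as $|z|\to\infty$.
\end{itemize}
\end{proposition}

Case (S) is the model of~\cite{kch}, with $|\theta|$ smoothed at the origin. Case (W) is weight decay, and includes softplus, GELU and SiLU.

\subsection{Existence and uniqueness of solutions}

\begin{proposition}\label{prop:wp}
Under (A1), (A2) and (A4), equation~\eqref{eq:sde} has a unique global solution for which $t\mapsto\psi_t$ is continuous.
\end{proposition}

Assumptions (A1)--(A4) are in force from now on.

\section{Variations of the free energy}\label{sec:lyap}

For a joint law $\rho$ whose position marginal $\mu$ satisfies $\int g\dd\mu<\infty$, set
\[
G(\mu):=F(\mu)+\tau H(\mu),\qquad J(\rho):=\KL(\rho\,\|\,\mu\otimes\Mx),\qquad \Ec(\rho):=G(\mu)+\tau J(\rho).
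\]
Up to an additive constant, $\Ec(\rho)=F(\mu)+\frac12\int|r|^2\dd\rho+\tau H(\rho)$, which is the Lyapunov functional of~\cite{kch}. Its infimum is $G^\star:=\inf G$. We use the following form of its dissipation.

\begin{proposition}\label{prop:diss}
For $0<t_0\le t_1$, $\ \Ec(\rho_{t_1})+2\gamma\tau\int_{t_0}^{t_1}J(\rho_t)\dd t\le\Ec(\rho_{t_0})<\infty$.
\end{proposition}

Since $G$ may have no minimizer, we identify the limit through the dual problem. With $R^*$ the convex conjugate of $R$, define
\[
Z(q):=\int e^{-\beta V_q}\dd\theta,\qquad \Dc(q):=-R^*(q)-\tau\log Z(q)\in[-\infty,\infty),
\]
and let $\nu_q:=e^{-\beta V_q}/Z(q)$ when $Z(q)<\infty$. The next identity is a version of the duality gap formula of~\cite{nws}.

\begin{lemma}\label{lem:gap}
If $G(\mu)$ and $\Dc(q)$ are finite, then
\[
G(\mu)-\Dc(q)=\big[R(\psi_\mu)+R^*(q)-\ip q{\psi_\mu}\big]+\tau\KL(\mu\|\nu_q).
\]
The bracket is at least $\|R'(\psi_\mu)-q\|^2/(2L)$, and it vanishes if $q=R'(\psi_\mu)$.
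\end{lemma}
\begin{proof}
Expand $\tau\KL(\mu\|\nu_q)=\tau H(\mu)+\int V_q\dd\mu+\tau\log Z(q)$. For the lower bound, evaluate the supremum defining $R^*(q)$ at $\psi_\mu+(q-R'(\psi_\mu))/L$ and use (A1).
\end{proof}

It therefore suffices to find $q$ with $\Dc(q)$ close to $\lim_t\Ec(\rho_t)$. We may have $\Dc(q_t)=-\infty$, and heavy neurons may make $q_t$ oscillate rapidly. We take instead weak limits of time averages of $q_t$.

\begin{lemma}\label{lem:compact}
The densities $\mu_t$, $t\ge2$, are bounded in $L^p$ for some $p>1$. Their closure in $L^1$ is compact. On this closure, $\int g\dd\mu$ is bounded and $H$ is continuous.
\end{lemma}

\begin{lemma}\label{lem:local}
Every sequence $t_l\to\infty$ has a subsequence along which $\int_0^1q_{t_l+h}\dd h$ converges weakly to some $\bar q$ with $Z(\bar q)<\infty$, and $\mu_{t_l+h}\to\nu_{\bar q}$ in $L^1$ for every $h\in[0,1]$.
\end{lemma}

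These two lemmas say nothing about the neurons that escape to infinity. The key step is that, on average, the penalty of those neurons is exactly offset by their correlation with $q_t$. Fix a smooth $\zeta:\R^d\to[0,1]$ that equals $0$ for $|\theta|\le1$ and $1$ for $|\theta|\ge2$, and put $\zeta_\varrho=\zeta(\cdot/\varrho)$.

\begin{lemma}\label{lem:virial}
$\displaystyle\lim_{\varrho\to\infty}\limsup_{T\to\infty}\Big|\frac1T\int_T^{2T}\!\!\int\zeta_\varrho V_{q_t}\dd\mu_t\dd t\Big|=0$.
\end{lemma}

\section{Global convergence}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Assume (A1)--(A4), and let $\beta,\gamma>0$. Then $\Dc$ has a unique maximizer $q^\star$, and $\Dc(q^\star)=G^\star$. Let $\nu^\star:=\nu_{q^\star}$. As $t\to\infty$,
\[
\Ec(\rho_t)\to G^\star,\qquad \|R'(\psi_t)-q^\star\|\to0,\qquad \KL(\rho_t\,\|\,\nu^\star\otimes\Mx)\to0 .
\]
\end{theorem}

We next compare the limit with the optimal value of the convex neural network problem~\cite{bach},
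\[
F_{\ell_1}:=\inf\Big\{R\Big(\sum_{j=1}^kc_j\,s(a_j\cdot x)\Big)+\lambda\sum_{j=1}^k|c_j|\ :\ k\ge1,\ a_j\in\R^{d-1},\ c_j\in\R\Big\}.
\]

\begin{theorem}\label{thm:risk}
In case (S), under (A1) and (A4), for all $\beta,\gamma>0$,
\[
\limsup_{t\to\infty}R(\psi_t)\le F_{\ell_1}\le\inf_\mu F(\mu).
\]
\end{theorem}

The corresponding bound in~\cite[Theorem 4]{kch} has the additional term $(C+d\log\beta)/\beta$. Here the noise need not be small. Unbounded weights are essential for this. If $b$ in~\eqref{eq:neuron} is replaced by a bounded odd function of $b$, then Pinsker's inequality gives $\|\psi_\mu\|=O(\sqrt\beta)$ at the minimizer of $G$, so the clipped network learns nothing as $\beta\to0$.

\section{Condensation}\label{sec:cond}

In this section we are in case (S), with $R(\psi)=\frac12\|\psi-y\|^2$. By Theorem~\ref{thm:conv}, $\psi_t\to\psi^\star:=y+q^\star$. The limit of the predictors need not be the predictor of the limit. We call the difference the \emph{condensate}:
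\begin{equation}\label{eq:chi}
\chi:=\psi^\star-\psi_{\nu^\star}=\lim_{\varrho\to\infty}\lim_{t\to\infty}\int_{|\theta|>\varrho}\Psi\dd\mu_t .
\end{equation}

\begin{proposition}\label{prop:dich}
If $\chi=0$, then $\nu^\star$ minimizes $G$ and solves the Boltzmann equation $\mu=\nu_{R'(\psi_\mu)}$. If $\chi\ne0$, then $G$ has no minimizer, the Boltzmann equation has no solution with $\int g\dd\mu<\infty$, and $t\,(\Ec(\rho_t)-G^\star)\to\infty$.
\end{proposition}

Condensation thus rules out the exponential decay of the free energy that holds for bounded neurons.

\subsection{Teacher networks}

From now on $x$ is a standard Gaussian vector in $\R^{d-1}$, $d\ge2$, and $s(z)=\operatorname{erf}(z/\sqrt2)$. For $u$ in the closed unit ball $\B\subset\R^{d-1}$, define
\[
\varphi_u(x):=\E_\xi\,\sgn\big(u\cdot x+\sqrt{1-|u|^2}\,\xi\big),\qquad \xi\sim\mathcal N(0,1).
\]
Then $\Psi(\theta)=|b|\varphi_{u(\theta)}$ with $u(\theta):=\sgn(b)\,a/\sqrt{1+|a|^2}$. The boundary of $\B$ corresponds to the threshold units $\varphi_w=\sgn(w\cdot x)$, $|w|=1$. Let $\sigma_\mu$ be the image of the measure $|b|\mu$ under $\theta\mapsto u(\theta)$. It records where the output weight sits, and $\psi_\mu=\int\varphi_u\dd\sigma_\mu$.

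\begin{proposition}\label{prop:measure}
The function $U(u):=\lambda+\ip{q^\star}{\varphi_u}$ is nonnegative on $\B$. There is a unique finite positive measure $\sigma^{\rm c}$ on $\{U=0\}$ with $\chi=\int\varphi_u\dd\sigma^{\rm c}$. Moreover $\sigma_{\mu_t}\to\sigma_{\nu^\star}+\sigma^{\rm c}$ weakly.
\end{proposition}

Weak signals do not condense: if $\|y\|<\lambda$, then $\|q^\star\|<\lambda$ by Theorem~\ref{thm:risk}, so $U>0$ and $\chi=0$. Now consider a teacher
\begin{equation}\label{eq:teacher}
y(x)=\sum_{j=1}^kA_j\sgn(w_j\cdot x),\qquad A_j>0,\quad |w_j|=1,\quad w_j\ne\pm w_l\ \text{ for }j\ne l .
\end{equation}

\begin{theorem}\label{thm:cond}
Consider the erf network with Gaussian inputs, $g=\lambda N$, the quadratic loss, and the target~\eqref{eq:teacher}.
\begin{enumerate}[label=(\roman*)]
\item For all $\lambda,\beta>0$ and all $w_1,\dots,w_k$, there is $A_0$ such that, in the range $\min_jA_j\ge A_0$, neither $q^\star$ nor $\nu^\star$ depends on $(A_j)$, and
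\[
\sigma^{\rm c}=\sigma^{\rm c}_0+\sum_{j=1}^k(A_j-A_0)\,\delta_{w_j}.
\]
Here $\sigma_0^{\rm c}$ does not depend on $(A_j)$ and has an atom at every $w_j$. In particular $\chi\neq0$.
\item Let $k=1$ and fix $A_1>\lambda$. For all large $\beta$, the measure $\sigma^{\rm c}$ is a single atom at $w_1$. As $\beta\to\infty$, its mass tends to $A_1-\lambda$, and $\int|b|\dd\nu^\star\to0$.
\end{enumerate}
\end{theorem}

Part (i) is the saturation that characterizes Bose--Einstein condensation. Beyond a threshold, the limiting law of the neurons no longer responds to the signal, and the excess goes to the teacher's directions, with no thermal blur. Part (ii) applies to the labels $y=\sgn(w_1\cdot x)$ whenever $\lambda<1$, in the usual small noise regime. There the risk of the network converges to approximately $\lambda^2/2$, while the law of its neurons converges in relative entropy to a law whose predictor is approximately zero.

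\subsection{Finite width}

With $n$ neurons, the stochastic heavy ball dynamics has the invariant law $\Pi_n\otimes\Mx^{\otimes n}$, where $\Pi_n\propto\exp(-\beta nF(\mu^n))$. Order the output weights as $|b_{(1)}|\ge|b_{(2)}|\ge\cdots$, and put
\[
T_K:=\frac1n\sum_{i>K}|b_{(i)}|.
\]
Deleting all but the $K$ heaviest neurons, with no rescaling or retraining, changes the output by at most $T_K$ at every input.

\begin{theorem}\label{thm:width}
In the setting of Theorem~\ref{thm:cond}, $\psi_{\mu^n}\to\psi^\star$ in $\Pi_n$-probability as $n\to\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item There is $C$, independent of $(A_j)$, such that whenever $\min_jA_j\ge A_0$, there is $K$ with $\Pi_n(T_K\le C)\to1$.
\item If $k=1$ and $A_1>\lambda$, then for every $\epsilon>0$ and every sufficiently large $\beta$, there is $K$ with $\Pi_n(T_K\le\epsilon)\to1$.
\end{enumerate}
In both cases $K$ is independent of $n$.
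\end{theorem}

In case (i), the pruned network stays within a fixed distance of the teacher, however large the teacher is. With bounded neurons, by contrast, any $K$ neurons contribute $O(K/n)$ to the output.

\section{Concluding remarks}

The stochastic heavy ball method converges globally when neurons grow as fast as the regularizer, but the law of a typical neuron may no longer determine the trained network.

Several questions remain. We give no upper bound on the convergence time. Theorem~\ref{thm:width} concerns equilibrium only, and we have not quantified $A_0$ or $K$. We prove condensation only for threshold teachers, erf neurons and Gaussian inputs. A formal computation suggests that it also occurs at finite first-layer weights when $d-1\ge5$: near a nondegenerate interior zero $u_0$ of $U$, the density of $\sigma_{\nu^\star}$ is of order $|u-u_0|^{-4}$, which is integrable exactly in those dimensions.

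\appendix

\section{Examples and well-posedness}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Assumption (A2) follows by differentiation and dominated convergence. In case (W), take $X=\theta/2$. Then $\nabla g\cdot X-g=-\lambda$, and $\Psi'X-\Psi=\frac b2(zs'(z)-s(z))$ with $z=a\cdot x$, whose norm is $o(N^2)$.

In case (S), we first find a $1$-homogeneous field $Y$ on $\R^{d-1}$, smooth away from $0$, such that
\[
|Y(a)-a|\le\delta|a|,\qquad \|(Y(a)\cdot x)\,s'(a\cdot x)\|\to0\quad\text{as }|a|\to\infty .
\]
If hyperplanes have no mass, $Y(a)=a$ works. Indeed, when $|a|\to\infty$ with $a/|a|$ convergent, $|a\cdot x|\to\infty$ almost surely, and dominated convergence applies.

If the support is finite, cover the unit sphere by finitely many open sets $O_i\ni v_i$ of diameter at most $\delta$, such that $|v\cdot x|$ is bounded below on $O_i$ for every data point $x$ with $v_i\cdot x\neq0$. With a subordinate partition of unity $(\vartheta_i)$, take $Y(a)=|a|\sum_i\vartheta_i(a/|a|)v_i$. Every nonzero term of $(Y(a)\cdot x)s'(a\cdot x)$ has $|a\cdot x|\ge c|a|$, and so tends to zero.

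Let $\vartheta$ be a smooth cutoff equal to $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$. Set $X=(\vartheta(|a|/|\theta|)Y(a),\,b)$, modified smoothly near the origin. Its Jacobian is bounded by homogeneity. Since $|a|\ge\delta|\theta|$ wherever the cutoff is nonzero, $\|\Psi'X-\Psi\|=o(N)$. Since $|X-\theta|\le3\delta|\theta|$ for large $\theta$, we also have $|\nabla g\cdot X-g|\le3\delta g+\lambda/N$ there. As $\delta$ is arbitrary, (A3) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Fix $T$ and $Q$. For a continuous path $q:[0,T]\to\Fc$ with $\|q_t\|\le Q$, the force $\nabla V_{q_t}$ is locally Lipschitz with linear growth. The SDE driven by this path has a unique solution, bounded on $[0,T]$ by
$S:=C(1+|\theta_0|+|r_0|+\sup_{t\le T}|W_t|)$.
The variable $S$ has all exponential moments. For two such paths, Gr\"onwall's lemma gives $|\theta_t-\tilde\theta_t|\le CSe^{CS}\int_0^t\|q-\tilde q\|$, and hence
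\[
\|\E\Psi(\theta_t)-\E\Psi(\tilde\theta_t)\|\le C\int_0^t\|q-\tilde q\|.
\]
So the map $q\mapsto P_QR'(\E\Psi(\theta_\cdot))$, where $P_Q$ projects onto the ball of radius $Q$, has a unique fixed point. As long as the projection is inactive, It\^o's formula gives
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\Big(F(\mu_t)+\tfrac12\E|r_t|^2\Big)=\gamma\big(\tau d-\E|r_t|^2\big).
\end{equation}
Since $R\ge0$, we have $\|R'\|^2\le2LR$. The projection therefore never becomes active if $Q^2>2L(F(\mu_0)+\frac12\E|r_0|^2+\gamma\tau dT)$. Conversely, any solution is a fixed point for all large $Q$.
\end{proof}

\section{Variations and bounds on the free energy}

\subsection{Proof of Proposition~\ref{prop:diss}}

Regard the force $\nabla V_{q_t}$ as given. Let $\rho_t^0$ be the law obtained from $\rho_0$ with no force. For $t>0$, it is a mixture of Gaussians with a common nondegenerate covariance, so its density is bounded. Girsanov's theorem gives $\KL(\rho_{t_0}\|\rho_{t_0}^0)\le\frac1{4\gamma\tau}\int_0^{t_0}\E|\nabla V_{q_t}(\theta_t)|^2\dd t<\infty$. Hence $H(\rho_{t_0})<\infty$.

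Let $I(\rho)=\int|\nabla_r\rho|^2/\rho$. For a smooth compactly supported force and a Schwartz initial density, integration by parts gives the classical identity $\frac{\mathrm d}{\mathrm dt}H(\rho_t)=\gamma d-\gamma\tau I(\rho_t)$; see~\cite{bd}. Convolve $\rho_{t_0}$ with a narrow Gaussian, which does not increase $H$. Approximate the force locally uniformly by smooth compactly supported forces with a common linear growth bound. The resulting laws converge weakly to $\rho_t$, with bounded second moments. Lower semicontinuity of $H$ and $I$, and Fatou's lemma, give
\[
H(\rho_{t_1})+\gamma\tau\int_{t_0}^{t_1}I(\rho_t)\dd t\le H(\rho_{t_0})+\gamma d\,(t_1-t_0).
\]
Together with~\eqref{eq:energy}, this shows that $\Ec$ decreases by at least $\gamma\int_{t_0}^{t_1}\!\int|r+\tau\nabla_r\log\rho_t|^2\dd\rho_t\dd t$. The Gaussian transport and log-Sobolev inequalities~\cite{talagrand,gross} state that, for any probability density $f$ on $\R^d$,
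\begin{equation}\label{eq:gauss}
W_2^2(f,\Mx)\le2\tau\KL(f\|\Mx)\le\int|r+\tau\nabla\log f|^2f\dd r .
\end{equation}
Applying the second inequality conditionally on $\theta$ completes the proof.\qed

\subsection{Uniform bounds and the virial identity}

Nonnegativity of the relative entropy with respect to the density proportional to $e^{-\beta g/2}$ gives
\begin{equation}\label{eq:coercive}
G(\mu)\ge R(\psi_\mu)+\tfrac12\int g\dd\mu-\tau\log\int e^{-\beta g/2}\dd\theta .
\end{equation}
Put $\omega_t:=(2\tau J(\rho_t))^{1/2}$. By Proposition~\ref{prop:diss} and~\eqref{eq:coercive},
\begin{equation}\label{eq:bounds}
\sup_{t\ge1}\Big(\int g\dd\mu_t+\|\psi_t\|+\|q_t\|+\omega_t\Big)<\infty,\qquad\int_1^\infty\omega_t^2\dd t<\infty .
\end{equation}
By~\eqref{eq:gauss}, $r_t$ can be coupled with a vector $\xi\sim\Mx$, independent of $\theta_t$, so that $\E|r_t-\xi|^2\le\omega_t^2$. Let $Y$ be a $C^1$ field with bounded Jacobian, and set $p_Y(t):=\E[Y(\theta_t)\cdot r_t]$. It\^o's formula gives $\dot p_Y+\gamma p_Y=\E[r_t\cdot Y'r_t-Y\cdot\nabla V_{q_t}]$. Replacing $r_t$ by $\xi$, we obtain for $t\ge1$
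\begin{equation}\label{eq:vir}
|p_Y(t)|\le\omega_t\big(\E|Y(\theta_t)|^2\big)^{1/2},\qquad
\dot p_Y+\gamma p_Y=\int\big(\tau\nabla\!\cdot Y-Y\cdot\nabla V_{q_t}\big)\dd\mu_t+O(\omega_t).
\end{equation}
For $Y(\theta)=\theta$, the first bound gives $\frac{\mathrm d}{\mathrm dt}(\E|\theta_t|^2)^{1/2}\le\omega_t$. Since $\omega$ is square integrable,
\begin{equation}\label{eq:speed}
\E|\theta_t|^2=o(t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:compact}}

We use the smoothing argument of~\cite{fp,dr}. Let $m(h)=(1-e^{-\gamma h})/\gamma$. For $t\geq 2$ and $h\in(0,1]$,
\[
\theta_t=\theta_{t-h}+m(h)r_{t-h}+\sqrt{2\gamma\tau}\int_{t-h}^tm(t-t')\dd W_{t'}-\int_{t-h}^tm(t-t')\nabla V_{q_{t'}}(\theta_{t'})\dd t' .
\]
The last term has expected norm at most $Ch^2$, by (A2) and~\eqref{eq:bounds}. The stochastic integral is an isotropic Gaussian of variance at least $ch^3$, independent of $(\theta_{t-h},r_{t-h})$. So $\mu_t$ is within $W_1$ distance $Ch^2$ of a density $\tilde\mu$ with $\|\nabla\tilde\mu\|_{L^1}\le Ch^{-3/2}$.

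Let $\Gamma_\ell$ be the Gaussian kernel of width $\ell\le1$. Choosing $h=\ell^{4/7}$, we get
\[
\|(\Gamma_{\ell/2}-\Gamma_\ell)*\mu_t\|_{L^1}\le C\big(\ell h^{-3/2}+h^2/\ell\big)\le C\ell^{1/7}.
\]
The $L^\infty$ norm of the same function is at most $C\ell^{-d}$. Interpolating and summing over dyadic $\ell$ bounds $\mu_t$ in $L^p$ for $p<1+1/(7d)$. We also get $\|\mu_t-\Gamma_\ell*\mu_t\|_{L^1}\le C\ell^{1/7}$, which together with tightness gives relative compactness in $L^1$. The bounds on $\|\mu\|_{L^p}$ and $\int g\dd\mu$ pass to the closure by Fatou's lemma.

For small $\eta>0$, these two bounds and H\"older's inequality show that $\mu\mapsto\mu^{1+\eta}$ and $\mu\mapsto\mu^{1-\eta}$ are continuous from the closure into $L^1$. Since $|\mu\log\mu|\le C(\mu^{1+\eta}+\mu^{1-\eta})$, the entropy is continuous there.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Pass to a subsequence along which the averages converge weakly to $\bar q$ and $\mu_{t_l}\to\bar\mu$ in $L^1$. For $f\in C_c^\infty$ we have $|\frac{\mathrm d}{\mathrm dt}\int f\dd\mu_t|=|p_{\nabla f}(t)|\le C\omega_t$. Hence $\mu_{t_l+h}\to\bar\mu$ weakly for each $h\in[0,1]$, and in $L^1$ by compactness.

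Let $Y$ be a smooth compactly supported field. By~\eqref{eq:vir}, $p_Y$ is Lipschitz and square integrable on $[1,\infty)$, so it tends to zero. Integrate the second relation in~\eqref{eq:vir} over $[t_l,t_l+1]$. Since $V_q$ is affine in $q$, the limit is
\[
\int(\tau\nabla\!\cdot Y-Y\cdot\nabla V_{\bar q})\dd\bar\mu=0.
\]
Thus $e^{\beta V_{\bar q}}\bar\mu$ has zero distributional gradient, and is constant. As $\bar\mu$ is a probability density, $Z(\bar q)<\infty$ and $\bar\mu=\nu_{\bar q}$.\qed

\subsection{Proof of Lemma~\ref{lem:virial}}

Fix $\delta$, take $X$ from (A3), and let $Y=\zeta_\varrho X$ with $\varrho\ge1$. Its Jacobian vanishes for $|\theta|<\varrho$ and is bounded by a constant $C_\delta$ independent of $\varrho$. By~\eqref{eq:vir} and~\eqref{eq:speed}, $|p_Y(t)|\le C_\delta\,\omega_t\sqrt t$. Therefore
\[
\Big|\frac1T\int_T^{2T}(\dot p_Y+\gamma p_Y)\dd t\Big|\le C_\delta T^{-1/2}+C_\delta\Big(\int_T^{2T}\omega_t^2\dd t\Big)^{1/2}\longrightarrow0 .
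\]
The average of the term $O(\omega_t)$ also tends to zero, and $|\int\nabla\!\cdot Y\dd\mu_t|\le C_\delta/\varrho$ by Markov's inequality. For large $\varrho$, (A3) and~\eqref{eq:bounds} give $|Y\cdot\nabla V_{q_t}-\zeta_\varrho V_{q_t}|\le C\delta g$. By~\eqref{eq:vir}, the $\limsup$ in the lemma is then at most $C\delta+C_\delta/\varrho$. Let $\varrho\to\infty$ and then $\delta\to0$.\qed

\section{Convergence}

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $\Ec_\infty=\lim_t\Ec(\rho_t)$. By Lemma~\ref{lem:gap}, $\sup\Dc\le G^\star\le\Ec_\infty$. We show that $\Ec_\infty\le\sup\Dc$.

Fix $\epsilon>0$. For every large $\varrho$, Lemma~\ref{lem:virial} provides times $t_l\to\infty$ with $\int_{t_l}^{t_l+1}\!\int\zeta_\varrho V_{q_t}\dd\mu_t\dd t\le\epsilon$. Extract $\bar q$ and $\nu=\nu_{\bar q}$ by Lemma~\ref{lem:local}. Since $q_t=R'(\psi_t)$,
\[
\Ec(\rho_t)=-R^*(q_t)+\int(1-\zeta_\varrho)V_{q_t}\dd\mu_t+\int\zeta_\varrho V_{q_t}\dd\mu_t+\tau H(\mu_t)+\tfrac12\omega_t^2 .
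\]
Average over $[t_l,t_l+1]$ and let $l\to\infty$. For the first term, use Jensen's inequality and the weak lower semicontinuity of $R^*$. The second integrand has compact support in $\theta$ and is affine in $q_t$. The entropy converges by Lemma~\ref{lem:compact}. We obtain
\begin{align*}
\Ec_\infty&\le-R^*(\bar q)+\int(1-\zeta_\varrho)V_{\bar q}\dd\nu+\tau H(\nu)+\epsilon\\
&=\Dc(\bar q)+\tau\int\zeta_\varrho\,\nu\log\nu\dd\theta+\tau\log Z(\bar q)\int\zeta_\varrho\dd\nu+\epsilon .
\end{align*}
Although $\nu$ depends on $\varrho$, it lies in the compact set of Lemma~\ref{lem:compact}. Hence $\tau\log Z(\bar q)=-\int V_{\bar q}\dd\nu-\tau H(\nu)\le C$ and $\int\zeta_\varrho\dd\nu\le C/\varrho$. For small $\eta$, H\"older's inequality also gives
$\int\zeta_\varrho\nu\log\nu\le C\int_{|\theta|>\varrho}\nu^{1+\eta}\le C\varrho^{-c}$.
Letting $\varrho\to\infty$ and $\epsilon\to0$ proves $\Ec_\infty=G^\star=\sup\Dc$.

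If $\Dc(q)\ge G^\star-\epsilon$, Lemma~\ref{lem:gap} now gives $\limsup_t\|q_t-q\|^2\le2L\epsilon$. So $q_t$ converges to some $q^\star$, and every maximizing sequence of $\Dc$ converges to $q^\star$. The function $\Dc$ is upper semicontinuous by Fatou's lemma, so $q^\star$ is its unique maximizer. Finally, Lemma~\ref{lem:gap} at $q^\star$ gives
\[
\tau\KL(\rho_t\|\nu^\star\otimes\Mx)=\tau\KL(\mu_t\|\nu^\star)+\tau J(\rho_t)\le\Ec(\rho_t)-G^\star\to0 .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:risk}}

The law $\nu_0\propto e^{-\beta g}$ is even in $b$, so $\psi_{\nu_0}=0$. Fix $(a_j,c_j)_{j\le k}$. Let $\upsilon_j$ be the uniform law on $\{|a-a_j|\le\epsilon,\ |b-c_j/\epsilon|\le1\}$, and put $\mu^\epsilon=(1-k\epsilon)\nu_0+\epsilon\sum_j\upsilon_j$. As $\epsilon\to0$,
\[
\psi_{\mu^\epsilon}\to\sum_jc_j\,s(a_j\cdot x),\qquad\int g\dd\mu^\epsilon\to\int g\dd\nu_0+\lambda\sum_j|c_j| .
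\]
By convexity, $H(\mu^\epsilon)\le H(\nu_0)+O(\epsilon\log(1/\epsilon))$. Since $\int g\dd\nu_0+\tau H(\nu_0)=-\tau\log Z(0)$, we get $G^\star\le F_{\ell_1}-\tau\log Z(0)$. On the other hand,
\[
R(\psi_t)+\tau\KL(\mu_t\|\nu_0)=G(\mu_t)+\tau\log Z(0)\longrightarrow G^\star+\tau\log Z(0).
\]
This proves the first inequality. For the second, sample $n$ neurons from any $\mu$ with $\int g\dd\mu<\infty$. The law of large numbers gives $F_{\ell_1}\le R(\psi_\mu)+\lambda\int|b|\dd\mu\le F(\mu)$.\qed

\section{The condensate}

From here on $V:=V_{q^\star}$ and $Z:=Z(q^\star)$.

\subsection{Proof of Proposition~\ref{prop:dich}}

If $\chi=0$, then $R'(\psi_{\nu^\star})=q^\star$, so $\nu^\star$ solves the Boltzmann equation. A solution $\mu$ with $\int g\dd\mu<\infty$ has finite entropy and zero gap in Lemma~\ref{lem:gap} with $q=R'(\psi_\mu)$, so it minimizes $G$. A minimizer has zero gap with $q^\star$, so it equals $\nu^\star$ and has predictor $\psi^\star$, which forces $\chi=0$.

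Let $\Delta_t=\Ec(\rho_t)-G^\star$. On the set $\{\mu_t>4\nu^\star\}$ we have $\mu_t\le4(\sqrt{\mu_t}-\sqrt{\nu^\star})^2$. This set therefore has $\mu_t$-measure at most $4\KL(\mu_t\|\nu^\star)\le4\beta\Delta_t$. Since $\|\Psi\|\le C|\theta|$, the Cauchy--Schwarz inequality gives
\[
\int_{|\theta|>\varrho}\|\Psi\|\dd\mu_t\le4\int_{|\theta|>\varrho}\|\Psi\|\dd\nu^\star+C\big(\Delta_t\,\E|\theta_t|^2\big)^{1/2}.
\]
By~\eqref{eq:chi}, $\liminf_t\Delta_t\,\E|\theta_t|^2\ge c\|\chi\|^2$. If $\chi\ne0$, then~\eqref{eq:speed} gives $t\Delta_t\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:measure}}

Let $h_l$ be the orthonormal Hermite polynomials, and $\hat s_l$ the Hermite coefficients of the sign function. These are nonzero exactly for odd $l$. We use two standard Gaussian identities: for $u,v\in\B$ and $|w|=1$,
\begin{equation}\label{eq:kernel}
\ip{h_l(w\cdot x)}{\varphi_u}=\hat s_l\,(u\cdot w)^l,\qquad
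\ip{\varphi_u}{\varphi_v}=\kappa(u\cdot v),\quad \kappa(t):=\tfrac2\pi\arcsin t=\sum_l\hat s_l^2t^l .
\end{equation}
In particular $u\mapsto\varphi_u$ is continuous. For any $q$,
\begin{equation}\label{eq:V}
V_q(\theta)=\lambda(N-|b|)+|b|\big(\lambda+\ip q{\varphi_{u(\theta)}}\big).
\end{equation}
If the last factor is negative somewhere on $\B$, it is negative on an open subset of the interior, and $Z(q)=\infty$. Since $\varphi_{-u}=-\varphi_u$, we conclude that
\begin{equation}\label{eq:feas}
Z(q)<\infty\quad\Longrightarrow\quad|\ip q{\varphi_u}|\le\lambda\ \text{ for all }u\in\B .
\end{equation}
In particular $U\ge0$.

The measures $\sigma_{\mu_t}$ have bounded mass. Let $\sigma$ be a weak limit point. Then $\int\varphi_u\dd\sigma=\psi^\star$, and $\sigma\ge\sigma_{\nu^\star}$ by Fatou's lemma. By Theorem~\ref{thm:conv} and Lemma~\ref{lem:compact},
\[
\int V\dd\mu_t=\tau\KL(\mu_t\|\nu^\star)-\tau H(\mu_t)-\tau\log Z\longrightarrow\int V\dd\nu^\star .
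\]
Both terms of~\eqref{eq:V} are nonnegative at $q=q^\star$, so by Fatou's lemma each of their integrals converges separately. Hence $\int U\dd\sigma=\int U\dd\sigma_{\nu^\star}$, and $\sigma^{\rm c}:=\sigma-\sigma_{\nu^\star}$ is carried by $\{U=0\}$.

By~\eqref{eq:kernel}, $\chi$ determines the odd moments of $\sigma^{\rm c}$, and therefore the difference between $\sigma^{\rm c}$ and its reflection through the origin. That reflection is carried by $\{U=2\lambda\}$. So $\sigma^{\rm c}$ is unique, and $\sigma_{\mu_t}$ converges.\qed

\subsection{Localization and screening}

In this subsection, constants depend only on $\lambda$ and $(w_j)$. Define
\[
\alpha_j(u):=1-\kappa(u\cdot w_j)=\tfrac2\pi\arccos(u\cdot w_j),\qquad\alpha:=\min_j\alpha_j,\qquad e^j_u:=\varphi_u-\varphi_{w_j}.
\]
Since $|\varphi_u|\le1$, the function $e^j_u$ has the sign opposite to $\varphi_{w_j}$. Therefore
\begin{equation}\label{eq:e}
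\E|e_u^j|=\alpha_j(u),\qquad\|e^j_u\|^2\le2\alpha_j(u),\qquad\ip{e^j_u}{e^j_v}\ge0 .
\end{equation}
We also have $|u-w_j|\le\frac\pi2\alpha_j(u)$, and
\begin{equation}\label{eq:third}
N-|b|+|b|\,\alpha(u(\theta))\ge cN^{1/3}.
\end{equation}
The latter is clear if $|b|\le N/2$. Otherwise, put $h=\sqrt{1+|a|^2}$. Then $N-|b|\ge h^2/(2N)$ and $\alpha(u)\ge\frac2\pi\sqrt{1-|u|^2}=2/(\pi h)$, and $h^2/N+N/h\ge N^{1/3}$.

Fix $\alpha_0\in(0,1)$ so small that the caps $B_j:=\{\alpha_j\le\alpha_0\}$ are disjoint, and $|u\cdot v|\le1-c$ on $B_j\times B_l$ for $j\ne l$. Split $B_j$ into at most $2^{d-2}$ \emph{sectors}, according to the orthant that contains the component of $u$ orthogonal to $w_j$. For a finite positive measure $\sigma$ on $\B$, define its residual and its distance to the teacher by
\[
q_\sigma:=\int\varphi_u\dd\sigma-y,\qquad\Lambda(\sigma):=\int\alpha\dd\sigma+\sum_j|\sigma(B_j)-A_j| .
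\]
The next lemma uses a dual certificate, in the manner of sparse recovery~\cite{cfg}.

\begin{lemma}\label{lem:cert}
$c\,\Lambda(\sigma)+\ip{q^\star}{q_\sigma}\le\int U\dd\sigma+C\|q_\sigma\|$.
\end{lemma}
\begin{proof}
Let $\kappa_p(t)=\sum_{l\ge p}\hat s_l^2t^l/\sum_{l\ge p}\hat s_l^2$. This function is odd, and $\kappa_p(1)=1$. On $[0,1]$ it satisfies $1-\kappa\le1-\kappa_p\le C_p(1-\kappa)$. As $p\to\infty$, it tends to zero in $C^1$ on compact subsets of $(-1,1)$. So the matrix $(\kappa_p(w_j\cdot w_l))_{jl}$ tends to the identity. Let $\Xi$ be its inverse, and put $\eta_j(u)=\sum_l\Xi_{jl}\,\kappa_p(u\cdot w_l)$. Then $\eta_j(w_l)=\delta_{jl}$, and by~\eqref{eq:kernel}, $\eta_j(u)=\ip{f_j}{\varphi_u}$ for some $f_j\in\Fc$.

Let $\eta=\sum_j\eta_j$. As $p\to\infty$, we have $\eta\le o(1)$ outside the caps. On $B_l$ we have $1-\eta(u)=\eta(w_l)-\eta(u)\ge(1-o(1))\alpha(u)$, because the terms $\kappa_p(u\cdot w_j)$ with $j\ne l$ have Lipschitz constants $o(1)$ there. Fixing $p$ large, we obtain
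\[
1-\eta\ge c\alpha,\qquad|\eta_j-\mathbf 1_{B_j}|\le C\alpha\qquad\text{on }\B .
\]
Now $\int\eta_j\dd\sigma-A_j=\ip{f_j}{q_\sigma}$. It follows that
\[
c\,\Lambda(\sigma)\le\sigma(\B)-\sum_jA_j+C\|q_\sigma\| .
\]
Finally, by~\eqref{eq:feas},
\[
\int U\dd\sigma=\lambda\sigma(\B)+\ip{q^\star}{y+q_\sigma}\ge\lambda\Big(\sigma(\B)-\sum_jA_j\Big)+\ip{q^\star}{q_\sigma}.\qedhere
\]
\end{proof}

The following lemma is the mechanism of saturation. Output weight placed near a teacher direction, but not on it, makes all closer positions in the same sector costly.

\begin{lemma}\label{lem:screen}
Let $S$ be a sector of $B_j$ and $u\in S$. Then
\[
\ip{q_\sigma}{e^j_u}\ge\alpha(u)\Big(\tfrac12\,\sigma\{v\in S:\alpha(v)\ge\alpha(u)\}-C_0\Lambda(\sigma)\Big).
\]
If $k=1$, then also $\ip{q_\sigma}{e^1_u}\ge(A_1-\sigma(\B))\,\alpha(u)$ for every $u\in\B$.
\end{lemma}
\begin{proof}
Write
\[
q_\sigma=\sum_l\int_{B_l}e_v^l\dd\sigma(v)+\sum_l(\sigma(B_l)-A_l)\varphi_{w_l}+\int_{\B\setminus\bigcup_lB_l}\varphi_v\dd\sigma(v).
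\]
The last two terms are bounded pointwise by $C\Lambda(\sigma)$. By~\eqref{eq:e}, they contribute at least $-C\Lambda(\sigma)\alpha(u)$. For $l\ne j$ and $v\in B_l$, the quantity $\ip{e_u^j}{e_v^l}$ is a mixed second difference of $\kappa(u\cdot v)$, which is smooth on the convex set $B_j\times B_l$. Hence $|\ip{e_u^j}{e_v^l}|\le C\alpha(u)\alpha(v)$, and these terms also contribute at least $-C\Lambda(\sigma)\alpha(u)$.

For $l=j$, the integrand $\ip{e_u^j}{e_v^j}$ is nonnegative, and by~\eqref{eq:kernel} it equals $\alpha(u)+\alpha(v)-\frac2\pi\arccos(u\cdot v)$. Let $v\in S$, and put $t_1=\frac\pi2\alpha(u)$ and $t_2=\frac\pi2\alpha(v)$. Then
\[
u\cdot v\ge\cos t_1\cos t_2=\tfrac12\cos(t_1+t_2)+\tfrac12\cos(t_1-t_2)\ge\cos\sqrt{t_1^2+t_2^2},
\]
by convexity of $z\mapsto\cos\sqrt z$ on $[0,\pi^2]$. Since $t_1+t_2-\sqrt{t_1^2+t_2^2}\ge\frac12\min(t_1,t_2)$, we get $\ip{e_u^j}{e_v^j}\ge\frac12\min(\alpha(u),\alpha(v))$. This proves the first claim.

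If $k=1$, then $q_\sigma=\int e^1_v\dd\sigma(v)-(A_1-\sigma(\B))\varphi_{w_1}$, and the second claim follows from~\eqref{eq:e}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

Let $\sigma=\sigma_{\nu^\star}+\sigma^{\rm c}$, so that $q_\sigma=q^\star$. Comparing $\nu^\star$ with the density proportional to $\exp(-|\theta|/\int N\dd\nu^\star)$ gives
\begin{equation}\label{eq:meanV}
\int U\dd\sigma\le\int V\dd\nu^\star=-\tau\log Z-\tau H(\nu^\star)\le-\tau\log Z+\tau\Big(C_d+d\log\int N\dd\nu^\star\Big).
\end{equation}
By~\eqref{eq:feas}, $V\le\lambda+2\lambda|\theta|$. Hence, for every target,
\begin{equation}\label{eq:Z}
Z\ge c_{d}\,(\beta\lambda)^{-d}e^{-\beta\lambda}.
\end{equation}

\emph{Part (i).} First take all $A_j$ equal to $A\ge2$. Constants below do not depend on $A$. By~\eqref{eq:coercive} and $G^\star\le G(\nu_0)\le CA^2$, we have $\int N\dd\nu^\star\le CA^2$. Then~\eqref{eq:meanV},~\eqref{eq:Z} and Lemma~\ref{lem:cert} give $\Lambda(\sigma)\le C\log A$.

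Put $M=2C_0\Lambda(\sigma)+\lambda$. Call a point $u$ of a sector $S\subset B_j$ \emph{screened} if $\sigma\{v\in S:\alpha(v)\ge\alpha(u)\}\ge M$. The unscreened points of $S$ form an increasing union of sets of mass less than $M$, so their mass is at most $M$. At a screened point, Lemma~\ref{lem:screen} gives
\[
U(u)=U(w_j)+\ip{q^\star}{e_u^j}\ge\tfrac\lambda2\alpha(u).
\]
So $\sigma^{\rm c}$ gives no mass to screened points other than $w_j$. Moreover, if $u(\theta)$ is screened, then $V(\theta)\ge cN^{1/3}$ by~\eqref{eq:V} and~\eqref{eq:third}. The screened points therefore have $\sigma_{\nu^\star}$-mass at most $Z^{-1}\int|b|e^{-c\beta N^{1/3}}\dd\theta\le C$.

Summing over sectors gives $\sigma(B_j\setminus\{w_j\})\le C\log A$. Since $\sigma(B_j)\ge A-\Lambda(\sigma)$ and $\sigma_{\nu^\star}$ lives on the open ball, we conclude that
\[
\sigma^{\rm c}(\{w_j\})\ge A-C\log A .
\]
Fix $A_0$ for which the right side is positive, and let $\sigma_0^{\rm c}$ be the corresponding measure. Then $\ip{q^\star}{\varphi_{w_j}}=-\lambda$ for every $j$.

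Now raise the coefficients to $A_j\ge A_0$. Since $R^*(q)=\frac12\|q\|^2+\ip qy$, this adds $-\sum_j(A_j-A_0)\ip q{\varphi_{w_j}}$ to $\Dc(q)$. By~\eqref{eq:feas}, the added term is maximized over $\{\Dc>-\infty\}$ by the same $q^\star$. So $q^\star$ and $\nu^\star$ do not change, and $\chi$ increases by $\sum_j(A_j-A_0)\varphi_{w_j}$. Uniqueness in Proposition~\ref{prop:measure} gives the formula for $\sigma^{\rm c}$, and shows that $\chi\ne0$.

\emph{Part (ii).} Constants below do not depend on $\beta\ge1$, and limits are taken as $\beta\to\infty$. Write $w=w_1$ and $\hat q=-\lambda\varphi_w$, and set
\[
\hat V:=V_{\hat q}=\lambda\big(N-|b|\kappa(u\cdot w)\big)=\lambda\big(N-|b|+|b|\alpha(u)\big).
\]
The Cauchy--Schwarz inequality gives $|b||u|+1\le N$. Also $\kappa(t)<t$ on $(0,1)$, and $\hat V=\lambda N$ if $a=0$ or $b=0$. Hence $\hat V>\lambda$ away from the origin. With~\eqref{eq:third}, this gives for every $\delta>0$
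\begin{equation}\label{eq:well}
\hat V-\lambda\ge c_\delta\hat V\quad\text{on }\{|\theta|\ge\delta\}.
\end{equation}
Testing $G$ on a standard Gaussian shows that $G^\star\le C$, so $\int N\dd\nu^\star\le C$ by~\eqref{eq:coercive}. Then~\eqref{eq:meanV} and~\eqref{eq:Z} give $\int V\dd\nu^\star\le\lambda+o(1)$. Using $\int U\dd\sigma^{\rm c}=0$ and $\psi^\star=(A_1-\lambda)\varphi_w+q^\star-\hat q$, we find
\[
\int\hat V\dd\nu^\star+\lambda\int\alpha\dd\sigma^{\rm c}-\int V\dd\nu^\star=\ip{\hat q-q^\star}{\psi^\star}=-(A_1-\lambda)U(w)-\|q^\star-\hat q\|^2 .
\]
Hence $q^\star\to\hat q$, $\int\alpha\dd\sigma^{\rm c}\to0$, and $\int(\hat V-\lambda)\dd\nu^\star\to0$. Since $\lambda|b|\alpha\le\min(\hat V,2\lambda|\theta|)$, inequality~\eqref{eq:well} yields $\int\alpha\dd\sigma\to0$. Consequently
\begin{equation}\label{eq:mass}
A_1-\sigma(\B)=-\ip{q^\star}{\varphi_w}-\int\alpha\dd\sigma\longrightarrow\lambda .
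\end{equation}
The second claim of Lemma~\ref{lem:screen} now gives $U\ge(\lambda-o(1))\alpha$. So $\sigma^{\rm c}$ is carried by $\{w\}$ for large $\beta$, and $V\ge(1-o(1))\hat V$. By~\eqref{eq:well},~\eqref{eq:third} and~\eqref{eq:Z}, for large $\beta$,
\[
\int|b|\dd\nu^\star\le\delta+C\beta^d\int Ne^{-\beta c'_\delta N^{1/3}}\dd\theta=\delta+o(1).
\]
Thus $\int|b|\dd\nu^\star\to0$, and~\eqref{eq:mass} gives $\sigma^{\rm c}(\{w\})\to A_1-\lambda$.\qed

\section{Finite width: proof of Theorem~\ref{thm:width}}

Write $\sigma_n=\sigma_{\mu^n}$ and $u_i=u(\theta_i)$. The \emph{mass} of a set of neurons is the sum of their $|b_i|/n$.

\emph{Step 1: laws of large numbers.} Expanding the loss around $\psi^\star$ gives
\[
\Pi_n=Z_n^{-1}\exp\big(-\tfrac{\beta n}2\|\psi_{\mu^n}-\psi^\star\|^2\big)\,(\nu^\star)^{\otimes n}.
\]
Jensen's inequality, with the trial law $\mu_t^{\otimes n}$, gives
\[
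\limsup_n\big(-\tfrac1n\log Z_n\big)\le\KL(\mu_t\|\nu^\star)+\tfrac\beta2\|\psi_t-\psi^\star\|^2 .
\]
Letting $t\to\infty$, we find $Z_n\ge e^{-o(n)}$. Hence $\psi_{\mu^n}\to\psi^\star$ in probability. It also follows that events of exponentially small $(\nu^\star)^{\otimes n}$-probability have vanishing $\Pi_n$-probability.

Since $\nu^\star$ has a first moment, $\int(\nu^\star)^{1-\eta}<\infty$ for small $\eta$. So $V\geq0$ has an exponential moment under $\nu^\star$. By Chernoff's bound, $\int f\dd\mu^n\to\int f\dd\nu^\star$ in $\Pi_n$-probability for every $f$ with $|f|\le C(1+V)$. In particular, $\int U\dd\sigma_n\to\int U\dd\sigma_{\nu^\star}$.

\emph{Step 2: inner neurons.} In case (i), $q^\star$ and $\nu^\star$ do not depend on $(A_j)$. By Step 1 and Lemma~\ref{lem:cert}, there is $\Lambda_0$, independent of $(A_j)$, such that the event $\Omega_n=\{\Lambda(\sigma_n)\le\Lambda_0\}$ has probability tending to one.

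List the neurons of each sector in decreasing order of $\alpha(u_i)$. Call \emph{outer} the shortest initial segment of mass at least $2C_0\Lambda_0+\lambda$, or the whole list if there is none. Call the other neurons of the sector \emph{inner}. On $\Omega_n$, the neurons that are not inner, including those outside the caps, have total mass at most $C(1+\Lambda_0)$ once we exclude the last outer neuron of each sector.

In case (ii), Step 1 gives $\lambda\sigma_n(\B)=\int U\dd\sigma_n-\ip{q^\star}{\psi_{\mu^n}}\to\lambda\sigma(\B)$, with $\sigma=\sigma_{\nu^\star}+\sigma^{\rm c}$. By~\eqref{eq:mass}, for large $\beta$ the event $\Omega_n=\{A_1-\sigma_n(\B)\ge\lambda/2\}$ has probability tending to one. In this case we call all neurons inner, and assign them to $j=1$.

In both cases $\sigma_n(\B)\le C_1$ on $\Omega_n$. From here on, constants may depend on $(A_j)$ and $\beta$. For an index set $I$ and an index $j$, let $\tilde q$ be the residual of the measure obtained from $\sigma_n$ by moving the neurons of $I$ to $w_j$. For $z\ge1$, let $E(I,j,z)$ be the event that $\sigma_n(\B)\le C_1$ and
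\[
z\le|b_i|<2z,\qquad\ip{\tilde q}{e^j_{u_i}}\ge\tfrac\lambda2\alpha_j(u_i)\qquad\text{for all }i\in I .
\]
On $\Omega_n$, every set $I$ of inner neurons belonging to $j$, with $|b_i|\in[z,2z)$, satisfies $E(I,j,z)$. This follows from Lemma~\ref{lem:screen}. In case (i), the move does not increase $\Lambda$ and leaves the outer neurons in place. In case (ii), it preserves the total mass.

\emph{Step 3: merging neurons.} Let $|I|=\ell$. We claim that, with constants independent of $\ell$, $z$ and $n$,
\begin{equation}\label{eq:merge}
\Pi_n\big(E(I,j,z)\big)\le\exp\big(C\ell+C(\ell z)^{1/3}-c\,\ell z^{1/3}\big).
\end{equation}
By the symmetry $\theta_i\mapsto-\theta_i$, we may assume that $b_i\ge0$. Condition on the neurons outside $I$ and on $\bar b=\sum_{i\in I}b_i$. This determines $\tilde q$ and $\sigma_n(\B)$. We may assume that $\sigma_n(\B)\le C_1$ and $\ell z\le\bar b\le2\ell z$. Then $\bar b\le C_1n$, and $|\tilde q|\le C$ pointwise.

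Fix $i_1\in I$. The conditional density of $(a_i)_{i\in I}$ and $(b_i)_{i\in I\setminus\{i_1\}}$ is proportional to $e^{-\beta\mathcal W}$, where
\[
\mathcal W=\sum_{i\in I}\Big(\lambda\big(N(\theta_i)-b_i\big)+b_i\ip{\tilde q}{e^j_{u_i}}\Big)+\frac1{2n}\Big\|\sum_{i\in I}b_ie^j_{u_i}\Big\|^2 .
\]
On $E(I,j,z)$, inequality~\eqref{eq:third} gives $\mathcal W\ge c\sum_{i\in I}N(\theta_i)^{1/3}$, and $N(\theta_i)\ge z$. The integral of $e^{-\beta\mathcal W}$ over this event is therefore at most $C^\ell e^{-c\ell z^{1/3}}$.

To bound the normalizing integral from below, restrict it to the set
\[
|a_{i_1}-\bar b^{2/3}w_j|\le1,\qquad|a_i|\le1,\quad0\le b_i\le\tfrac12\quad(i\in I\setminus\{i_1\}),
\]
whose volume is at least $c^\ell$. On this set,
\[
\bar b/2\le b_{i_1}\le\bar b,\qquad N(\theta_{i_1})-b_{i_1}\le C\bar b^{1/3},\qquad\alpha_j(u_{i_1})\le C\bar b^{-2/3}.
\]
By~\eqref{eq:e}, the first sum in $\mathcal W$ is at most $C(\bar b^{1/3}+\ell)$. The quadratic term is at most $C(\bar b^{4/3}+\ell^2)/n\le C(\bar b^{1/3}+\ell)$. This proves~\eqref{eq:merge}.

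\emph{Step 4: counting.} Fix $\ell$ so large that the right side of~\eqref{eq:merge} is at most $e^{-2c_1\ell z^{1/3}}$ for some $c_1>0$ and all large $z$. Let $n_{j,z}$ be the number of inner neurons belonging to $j$ with $|b_i|\in[z,2z)$, and set it to zero outside $\Omega_n$. By Steps 2 and 3,
$\E\binom{n_{j,z}}\ell\le\binom n\ell e^{-2c_1\ell z^{1/3}}$.
Markov's inequality then gives
\[
\Pi_n\big(n_{j,z}\ge\ell+ne^{-c_1z^{1/3}}\big)\le e^{-c_1\ell z^{1/3}}.
\]
Fix $\delta>0$, and sum over $j$ and over dyadic $z\ge z_1$. With probability at least $\Pi_n(\Omega_n)-o_{z_1}(1)$, the inner neurons with $z_1\le|b_i|\le\delta n$ have mass at most $4k\ell\delta+o_{z_1}(1)$. Here $o_{z_1}(1)\to0$ as $z_1\to\infty$, uniformly in $n$. By Step 1, the neurons with $|b_i|<z_1$ have mass at most $\int|b|\dd\nu^\star+\delta$ with probability tending to one. On $\Omega_n$, at most $C_1/\delta$ neurons have $|b_i|>\delta n$.

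Remove those heavy neurons and, in case (i), the last outer neuron of each sector. This removes at most $K:=\lceil C_1/\delta\rceil+k2^{d-2}$ neurons, and $T_K$ is at most the mass that remains. Let $n\to\infty$ and then $z_1\to\infty$. We conclude that, with probability tending to one,
\[
T_K\le\int|b|\dd\nu^\star+(4k\ell+2)\delta+\begin{cases}C(1+\Lambda_0)&\text{in case (i),}\\0&\text{in case (ii).}\end{cases}
\]
In case (i), the first and last terms do not depend on $(A_j)$. In case (ii), the first term tends to zero as $\beta\to\infty$, by Theorem~\ref{thm:cond}. Choosing $\delta$ small completes the proof.\qed

\end{document}
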